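\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,enumerate,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\FP}{\operatorname{FP}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\hM}{\widehat{\mathcal{M}}}
\newcommand{\hB}{\widehat{\mathcal{B}}}
\newcommand{\eps}{\varepsilon}

\title[Spurious regimes of threshold-linear networks]{Spurious Regimes in the Combinatorial Geometry of Threshold-Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent {\bf Abstract.} The fixed point supports of a competitive threshold-linear network are determined by an oriented matroid. Curto, Langdon and Morrison used this fact to predict, from a directed graph alone, which sets of supports (dynamic regimes) generic networks with that graph can have, and which bifurcations connect them. Their procedure explores mutations of the oriented matroid, and they found its predictions to be exact for three neurons. Here we determine how far this extends. For every graph on at most four nodes, all predicted regimes and bifurcations occur. On five nodes this fails: we give an explicit graph with a predicted regime that no generic network with that graph attains. The failure is inherited by every graph that contains this one as an induced subgraph. For typical large graphs, nearly all of the predictions are spurious. Generic networks on $n$ neurons have at most $2^{n^2(n+3)}$ regimes, whereas the procedure predicts $2^{2^{n-O(n/\log n)}}$ regimes for almost every graph, and $2^{\Omega(2^n/\sqrt n)}$ for the graph with no edges. For the latter graph and $n\ge 36$, spurious regimes remain even when all subnetworks on at most $n-5$ neurons are required to be realizable.

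\vspace{.05in}

\section{Introduction}
The firing rates of a threshold-linear network (TLN) on $n$ neurons evolve according to
\begin{equation}\label{tln}
\dot{x}_i=-x_i+\bigg[\sum_{j=1}^n W_{ij}x_j+b_i\bigg]_+ \hspace{.5cm}i=1,\dots,n,
\end{equation}
where $[t]_+=\max\{t,0\}$. All networks in this paper are \textit{competitive} with positive input: $W_{ii}=0$, $W_{ij}<0$ for $i\neq j$, and $b_i>0$. The \textit{support} of a fixed point is the set of neurons in $[n]=\{1,\dots,n\}$ that fire at a positive rate, and $\FP(W,b)$ is the collection of all such supports. We abbreviate a set such as $\{1,4,5\}$ to $145$.

The \textit{graph} of the network has an edge $j\to i$ when $b_jW_{ij}+b_i>0$. How much the graph says about $\FP(W,b)$ has been investigated in \cite{fp-paper,robust-motifs,CLM}. A \textit{dynamic regime} of a graph $G$ is a collection $\FP(W,b)$ attained by a generic network with graph $G$. The regimes are the vertices of the \textit{bifurcation graph} $\B(G)$, and two of them are adjacent when a network can pass from one to the other by crossing a single wall in parameter space.\\

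\noindent{\it Predicting regimes by mutation}
\par Curto, Langdon and Morrison \cite{CLM} attach to a network a configuration of $2n+1$ vectors in $\mathbb{R}^{n+1}$. The signs of its determinants form the \textit{chirotope} of the network, which determines $\FP(W,b)$. The network is \textit{generic} if none of these determinants vanishes. The chirotopes of generic networks with graph $G$, together with the walls between them, form the \textit{mutation graph} $\M(G)$.

This leads to the following procedure \cite[Section 4]{CLM}. Start from the chirotope of any generic network with graph $G$, and repeatedly flip one sign at a time. A flip is allowed if it respects the Grassmann-Pl\"ucker relations and leaves alone the signs that encode competitiveness, positive input and the graph. We write $\hM(G)$ for the graph of all chirotopes reached in this way, and $\hB(G)$ for the resulting graph of \textit{predicted} regimes and bifurcations. The procedure manipulates signs only, and never has to solve a polynomial inequality. It misses nothing, but it may pass through chirotopes that belong to no network. We call a predicted regime \textit{spurious} if it is not a regime of $G$.

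The classification in \cite{CLM} shows that $\hB(G)=\B(G)$ for the sixteen graphs on three nodes. The goal of this work is to find out how far that equality extends, and how large the error becomes once it fails.\\

\noindent{\it Exactness for $n\le 4$ and failure for $n\ge 5$}
\par Table~\ref{summary} answers the first question. On four nodes the procedure can already visit non-realizable chirotopes, but every regime and every bifurcation that it predicts is genuine. On five nodes, let $G_5$ be the complete directed graph with the path $5\to4\to3\to2\to1$ deleted. No generic network with graph $G_5$ has all five of the supports
\begin{equation}\label{five}
24,\quad 145,\quad 235,\quad 345,\quad 1345,
\end{equation}
and yet the procedure predicts a regime containing all of them. Thus there is a valid graph rule on five neurons that cannot be derived from the axioms of oriented matroids. The proof can be checked by hand.

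\begin{table}[h]
\centering
\begin{tabular}{c|l|l}
 & $\hM(G)=\M(G)$ for all $G$? & $\hB(G)=\B(G)$ for all $G$?\\[2pt] \hline
$n\le 3$ & yes (Theorem \ref{small}) & yes \cite{CLM}\\
$n=4$ & no (Example \ref{hexagon}) & yes (Theorem \ref{small})\\
$n\ge5$ & no (Theorem \ref{fail}) & no (Theorem \ref{fail})
\end{tabular}
\vspace{.1in}
\caption{Exactness of the mutation procedure for directed graphs on $n$ nodes.}
\label{summary}
\end{table}

As for the second question, the error is doubly exponential. All graphs on $n$ nodes together have at most $2^{n^2(n+3)}$ regimes. For a uniformly random graph, with probability tending to one, the procedure predicts $2^{2^{n-O(n/\log n)}}$ regimes (Theorem~\ref{random}). For comparison, there are only $2^{2^n}$ collections of subsets of $[n]$. Nor can the procedure be repaired by a complete knowledge of smaller motifs. For the graph with no edges and $n\ge36$, a spurious regime is reached from an actual network without changing the chirotope of any subnetwork on at most $n-5$ neurons (Theorem~\ref{empty}).\\

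\noindent{\it Related work}
\par The fixed points of \eqref{tln} solve a linear complementarity problem, and such problems were extended to oriented matroids by Todd \cite{Todd}. The closest results we know of outside \cite{CLM} concern the cube orientations induced by P-matrices. Klaus and Miyata \cite{KM} showed by computer that in dimension four the oriented matroid version produces no additional orientations. Foniok, G\"artner, Klaus and Sprecher \cite{FGKS} showed that P-matrices induce $2^{\Theta(n^3)}$ orientations, while related combinatorial classes are doubly exponential in size. In the P-matrix setting the solution is always unique, so these results do not address which supports can coexist. Grassmann-Pl\"ucker sign relations have also been used to rule out coexistence in Lotka-Volterra systems \cite{strata}.

Several of our tools are classical. The positive result rests on a theorem of Goodman and Pollack \cite{GP}. The obstruction on five neurons is a cycle of inequalities of the kind that makes the oriented V\'amos matroid non-realizable \cite{BLV,OMbook}. Making independent choices at many circuit-hyperplanes is the idea behind Knuth's lower bound on the number of matroids \cite{Knuth}. The main difficulty is that a regime retains very little of the chirotope, so a non-realizable chirotope need not give a spurious regime, as the case $n=4$ shows. An obstruction has to be visible in the supports and the graph alone, and it has to be reachable by mutations that preserve the graph.\\

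Section 2 defines the true and predicted graphs and gives a way to construct vertices of $\hM(G)$. Section 3 proves exactness through dimension four, and Section 4 presents the five-neuron example. Section 5 contains the doubly exponential lower bounds.

\section{Mutation graphs of a threshold-linear network}
In this section we recall the constructions of \cite{CLM}, in coordinates that make the space of networks with a given graph convex. We then show that near certain degenerate networks some signs of the chirotope can be chosen freely.

Set $C=\operatorname{diag}(b)^{-1}(W-I)$, and write $C_i$ for its $i$-th row. This identifies competitive networks with $n\times n$ matrices having negative entries, the inverse being $b_i=-1/C_{ii}$ and $W_{ij}=-C_{ij}/C_{ii}$ for $i\ne j$. The graph has the edge $j\to i$ exactly when $C_{ij}>C_{jj}$. Let $\Omega(G)$ be the convex open set of negative matrices such that, for $i\neq j$,
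\[
C_{ij}>C_{jj}\ \text{ if } j\to i \text{ in } G,\qquad C_{ij}<C_{jj}\ \text{ otherwise.}
\]

A vector $x\ge0$ is a fixed point when $C_ix\le -1$ for all $i$, with equality whenever $x_i>0$. For any real matrix $C$, call a nonzero vector $x\ge 0$ an \textit{equilibrium} if
\[
C_ix=v(x):=\max_k C_kx\qquad\text{for all $i$ in the support of $x$}.
\]
When $C$ is negative we have $v(x)<0$, so the equilibria are exactly the positive multiples of the fixed points.

Let $e_1,\dots,e_n,e_\infty$ be the standard basis of $\mathbb{R}^{n+1}$ and put $h_i=(C_i,1)$. Up to positive factors, $\A=\{e_1,h_1,\dots,e_n,h_n,e_\infty\}$ is the configuration of \cite{CLM}. We use the same symbols as labels for the vectors, and we fix an ordering of each $(n+1)$-subset $\lambda\subset\A$. The chirotope of $C$ is $\chi_C(\lambda)=\operatorname{sgn}\det\lambda$. The $(n+1)$-subsets that avoid $e_\infty$ are
\[
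\lambda(I,J)=\{h_i: i\in I\}\cup\{e_j: j\in[n]\setminus J\},\qquad I,J\subset[n],\quad |I|=|J|+1 .
\]
For instance, $\det\lambda(\{i,j\},\{j\})=\pm(C_{ij}-C_{jj})$ records whether $j\to i$.

Adding a constant to a column of $C$ will be called a \textit{shift}. A shift changes neither the graph nor the equilibria. On the vectors other than $e_\infty$ it adds a multiple of the last coordinate to another coordinate, so it also preserves every $\det\lambda(I,J)$. We therefore specify networks by arbitrary real matrices, with the understanding that a large constant is subtracted from all entries.

For $\sigma\subset[n]$, let $a^\sigma$ be the $n$-tuple whose $i$-th entry is $h_i$ if $i\in\sigma$ and $e_i$ otherwise. Suppose that these vectors are independent and that $x$ is an equilibrium with support $\sigma$. Then $(x,-v(x))$ spans their orthogonal complement, so for some $c\neq0$,
\begin{equation}\label{cramer}
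\det(a^\sigma,e_i)=c\,x_i\quad(i\in\sigma),\qquad -\det(a^\sigma,h_j)=c\,\big(v(x)-C_jx\big)\quad(j\notin\sigma).
\end{equation}
Conversely, if the $n$ left-hand sides are nonzero and have the same sign, then a suitably oriented normal vector to $a^\sigma$ gives an equilibrium with support $\sigma$. This is the fixed point test of \cite{fp-paper,CLM}. It makes sense for abstract sign maps as well.

\begin{definition}
An alternating map $\chi:\A^{n+1}\to\{+,0,-\}$ satisfies the \textit{three-term Grassmann-Pl\"ucker relations} if, for all $\rho\in\A^{n-1}$ and $\tau\in\A^4$, the three signs
\[
\chi(\rho,\tau_1,\tau_2)\chi(\rho,\tau_3,\tau_4),\quad -\chi(\rho,\tau_1,\tau_3)\chi(\rho,\tau_2,\tau_4),\quad \chi(\rho,\tau_1,\tau_4)\chi(\rho,\tau_2,\tau_3)
\]
either all vanish or include both $+$ and $-$. Such a map is a \textit{simplicial chirotope} if it is nonzero on all tuples of distinct elements. In that case $\FP(\chi)$ is the collection of nonempty $\sigma\subset[n]$ for which the signs $\chi(a^\sigma,e_i)$, $i\in\sigma$, and $-\chi(a^\sigma,h_j)$, $j\notin\sigma$, all agree.
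\end{definition}

Relations in which an element is repeated hold for every alternating map, so we will only consider those with $n+3$ distinct elements. For a generic network, $\FP(\chi_C)=\FP(W,b)$. Note that the test for $\sigma$ uses only the sets $\lambda(\sigma,\sigma\setminus i)$ and $\lambda(\sigma\cup j,\sigma)$, and never involves $e_\infty$.

\begin{definition}
An $(n+1)$-subset of $\A$ is \textit{constrained} if it contains at most one of the $h_i$, or if it has the form $\lambda(\{i,j\},\{j\})$. The determinants of these sets have constant sign on $\Omega(G)$. A \textit{$G$-chirotope} is a simplicial chirotope with these signs on the constrained sets. Two $G$-chirotopes are related by a \textit{mutation} if they differ on exactly one $(n+1)$-subset.
\end{definition}

In the original parameters, the constrained determinants are the constant ones together with $\pm b_i$, $\pm W_{ij}$ and $\pm(b_jW_{ij}+b_i)$. The next lemma is proved for $n=3$ in \cite[Section 4]{CLM}, and the same reasoning works in every dimension.

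\begin{lemma}\label{walls}
The matrices at which two or more determinants vanish form a set of codimension at least two. If $C$ and $C'$ are generic points of a convex open set $V$, then $\chi_C$ and $\chi_{C'}$ are joined by a sequence of chirotopes of generic points of $V$, with consecutive terms differing in one sign.
\end{lemma}
\begin{proof}
Up to sign, the determinants are the minors of the $n\times(n+1)$ matrix $(C\mid\mathbf 1)$. A minor of $C$ is a generic determinant and hence irreducible. A nonconstant minor that uses the last column becomes a generic determinant in independent linear forms once one of its rows is subtracted from the others, so it too is irreducible. Distinct nonconstant minors involve different sets of variables and are therefore coprime. This proves the first claim.

The lines through $C$ that meet an algebraic set of codimension two sweep out a set of positive codimension. After moving $C'$ slightly, the segment from $C$ to $C'$ therefore contains no point where two determinants vanish. Each determinant has finitely many zeros on the segment, and the second claim follows.
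\end{proof}

\begin{definition}
The vertices of the \textit{mutation graph} $\M(G)$ are the chirotopes $\chi_C$ of generic $C\in\Omega(G)$. Two of them are adjacent if both occur arbitrarily close to a point of $\Omega(G)$ at which exactly one determinant vanishes. The \textit{predicted mutation graph} $\hM(G)$ is the connected component containing $\M(G)$ in the graph of all $G$-chirotopes and their mutations. The graphs $\B(G)\subset\hB(G)$ are the images of $\M(G)\subset\hM(G)$ under $\chi\mapsto\FP(\chi)$, with loops and repeated edges discarded.
\end{definition}

By Lemma~\ref{walls}, $\hM(G)$ is well defined and is the output of the procedure from any generic starting network. Throughout, a vertex of a bifurcation graph is identified with its collection of supports.

We now describe our source of non-realizable chirotopes. Say that $\lambda$ is an \textit{isolated zero} of $C$ if $\det\lambda=0$, while every $(n+1)$-subset that differs from $\lambda$ in exactly one element has nonzero determinant. In matroid language, $\lambda$ is a circuit-hyperplane. The first assertion of the next lemma is a standard fact about these; the second is what places the resulting chirotopes in the output of the procedure.

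\begin{lemma}\label{free}
Let $C^0$ be a negative matrix in the closure of $\Omega(G)$, and let $\Lambda$ be a set of isolated zeros of $C^0$. Let $U$ be an open ball around $C^0$ on which all determinants that are nonzero at $C^0$ keep their signs. Suppose that $\chi$ is obtained from $\chi_C$, for a generic $C\in U$, by assigning arbitrary nonzero signs to the members of $\Lambda$. Then $\chi$ is a simplicial chirotope. If it is a $G$-chirotope, then it belongs to $\hM(G)$.
\end{lemma}
\begin{proof}
A three-term relation that involves no member of $\Lambda$ holds because it holds for $\chi_C$. Suppose instead that some $\lambda\in\Lambda$ occurs in one term. The four sets occurring in the other two terms each differ from $\lambda$ in one element. They have nonzero determinant at $C^0$, so they are not in $\Lambda$, and $\chi$ gives them the signs they have at $C^0$. At $C^0$ the three terms of the determinantal identity sum to zero and the term containing $\lambda$ vanishes. The other two therefore have opposite signs, and the relation holds for $\chi$.

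Now suppose that $\chi$ is a $G$-chirotope. Let $V\subset U$ be the convex open set cut out by those graph inequalities of $\Omega(G)$ whose sets $\lambda(\{i,j\},\{j\})$ are not in $\Lambda$. It contains $C$, as well as a generic point $C'\in U\cap\Omega(G)$. Join $\chi_C$ to $\chi_{C'}$ by Lemma~\ref{walls}, and in each term of the sequence replace the signs on $\Lambda$ by those of $\chi$. By the first paragraph we obtain a sequence of $G$-chirotopes, starting at $\chi$, in which consecutive terms are equal or related by a mutation. The last term differs from $\chi_{C'}$ only on unconstrained members of $\Lambda$. Flipping these one at a time completes a path to $\chi_{C'}$.
\end{proof}

Observe that $C$ itself need not have graph $G$. This will be important in Section 4. Isolated zeros can be recognized as follows.

\begin{lemma}\label{criterion}
Let $C$ be negative and let $|I|=|J|+1\ge2$. Then $\lambda(I,J)$ is an isolated zero of $C$ provided that the following two shift-invariant conditions hold.
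\begin{enumerate}[(i)]
\item For some $x\geq 0$ with support $J$, the numbers $C_ix$ with $i\in I$ have a common value $v$, and $C_ix\ne v$ for $i\notin I$.
\item The equations $\sum_{i\in I}y_i=0$ and $\sum_{i\in I}y_iC_{ij}=0$, $j\in J$, have a unique nonzero solution up to scale. This solution has $y_i\neq0$ for all $i\in I$, and $\sum_{i\in I}y_iC_{ij}\neq0$ for all $j\notin J$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (ii), the vectors of $\lambda(I,J)$ satisfy a unique linear dependence, and all of its coefficients are nonzero. Hence any $n$ of them span the same hyperplane. By (i), the normal to this hyperplane is $(x,-v)$. Since $v<0$, no other vector of $\A$ is orthogonal to it.
\end{proof}

\section{Dimension four bifurcation graphs}
In this section we prove that the predicted bifurcation graph is correct for all graphs on at most four nodes. The chirotope of a four-neuron network has nine elements and rank five, which is well inside the range where non-realizable oriented matroids exist. However, neither the graph nor the supports depend on $e_\infty$, and a shift lets us choose the hyperplane at infinity afterwards. Only eight elements need to be realized.

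We use two published results.
\begin{enumerate}[(A)]
\item An alternating sign map is the chirotope of an oriented matroid if it satisfies the three-term Grassmann-Pl\"ucker relations and its support is the set of bases of a matroid \cite[Theorem 3.6.2]{OMbook}.
\item Every oriented matroid of rank at most three on at most eight elements, uniform or not, is realizable \cite{GP}; see also \cite[Section 1.1]{FMM}. Since duality preserves realizability, the same is true in corank at most three.
\end{enumerate}

\begin{theorem}\label{small}
Let $G$ be a directed graph on $n$ nodes. If $n\le4$, then $\hB(G)=\B(G)$. If $n\le3$, then also $\hM(G)=\M(G)$.
\end{theorem}
\begin{proof}
For $n=1$ every set is constrained, so assume $2\le n\le4$. Since $\hB(G)$ is connected and contains $\B(G)$, it suffices to show that each of its edges is an edge of $\B(G)$. Let $\chi,\chi'$ be $G$-chirotopes that differ only on $\lambda$, with $\FP(\chi)\ne\FP(\chi')$. Then $\lambda$ is unconstrained and $e_\infty\notin\lambda$.

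Restrict $\chi$ to $\A\setminus e_\infty$ and replace its value on $\lambda$ by zero. Call the result $\chi_0$. Its support consists of all $(n+1)$-subsets but one, and these are the bases of a matroid. In a three-term relation involving $\lambda$, the other two terms have opposite signs, because both $\chi$ and $\chi'$ satisfy the relation. By (A), $\chi_0$ is a chirotope. It has $2n\le8$ elements and corank $n-1\le3$, so by (B) it is the chirotope of a configuration of vectors in $\mathbb{R}^{n+1}$.

In this configuration the vectors labeled $e_1,\dots,e_n$ are independent, and a linear map of positive determinant takes them to the first $n$ standard basis vectors. The constrained sign $\chi_0(e_1,\dots,e_n,h_i)=+$ then says that the vector labeled $h_i$ has positive last coordinate. Rescale it to the form $(C^0_i,1)$, and shift the resulting matrix $C^0$ so that it is negative. The determinants $\det\lambda(I,J)$ at $C^0$ have the signs prescribed by $\chi_0$. In particular, $C^0\in\Omega(G)$.

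Being unconstrained, $\lambda$ contains at least two of the $h_i$, and so it omits some $e_j$ with $j\in[n]$. For $h_i\in\lambda$, the derivative of $\det\lambda$ with respect to $C_{ij}$ is the determinant obtained by replacing $h_i$ with $e_j$, which is nonzero at $C^0$. Thus $\det\lambda=0$ is a smooth hypersurface near $C^0$. The generic networks on its two sides have regimes $\FP(\chi)$ and $\FP(\chi')$. By Lemma~\ref{walls}, this hypersurface has points near $C^0$ at which no other determinant vanishes, so the two regimes are adjacent in $\B(G)$.

For $n\le3$, apply the same argument to an arbitrary edge of $\hM(G)$, without deleting $e_\infty$. Now $\chi_0$ has $2n+1\le7$ elements and corank $n\le3$. Send the vectors labeled $e_1,\dots,e_n,e_\infty$ to the standard basis. The constrained signs make $C^0$ negative with no shift, and the chirotopes on the two sides of the wall are $\chi$ and $\chi'$.
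\end{proof}

The second statement of the theorem does not extend to four nodes.

\begin{example}\label{hexagon}
Consider the network
\[
C^0=-\begin{bmatrix}3&2&2&1\\2&3&2&2\\2&2&3&3\\1&1&1&4\end{bmatrix},
\]
whose graph $G$ is complete. The entries $C^0_{21}$ and $C^0_{31}$ are equal and differ from the rest of their column, and rows $2$ and $3$ differ in every other column. By Lemma~\ref{criterion}, the unconstrained set $\lambda=\lambda(\{2,3\},\{1\})$ is an isolated zero. Put $t_{ij}=C_{ij}/C_{4j}$. The six ratios in the chain
\[
t_{31}<t_{32}<t_{12}<t_{13}<t_{23}<t_{21}
\]
all equal $2$ at $C^0$, so the chain holds at some generic $C$ arbitrarily close to $C^0$. Each of its five inequalities is the sign of a $2\times2$ minor of $(C\mid\mathbf 1)$ and is thus recorded by $\chi_C$. The sign of $\lambda$ compares $t_{21}$ with $t_{31}$. By Lemma~\ref{free}, flipping it gives a vertex of $\hM(G)$. A network with this chirotope would satisfy both the chain and $t_{21}<t_{31}$, which is impossible.
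\end{example}

By Theorem~\ref{small}, this inconsistency leaves no trace in the fixed point supports. We next show that with one more neuron, an inconsistency of this kind can be forced by the supports and the graph.

\section{A spurious regime in dimension five}
In this section we prove a graph rule for the supports \eqref{five}, and then construct a predicted regime that violates it. Recall that $G_5$ has vertex set $[5]$ and all possible edges except $2\to1$, $3\to2$, $4\to3$ and $5\to4$.

\begin{lemma}\label{rule}
If the graph of a generic competitive network induces $G_5$ on the neurons $1,\dots,5$, then the sets $24$, $145$, $235$, $345$ and $1345$ are not all fixed point supports.
\end{lemma}
\begin{proof}
Suppose that $p,q,x,y,z$ are equilibria with supports $24$, $235$, $145$, $345$, $1345$, respectively. We use only the first five rows and columns of $C$, and we shift so that the diagonal is zero. Then $C_{12},C_{23},C_{34},C_{45}$ are negative, and all other off-diagonal entries are positive.

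Let $\eta=C_4-C_5$. We have $\eta_4=-C_{54}<0$, $\eta_5=C_{45}<0$, and $\eta x=\eta y=\eta z=0$. The equation $\eta y=0$ gives $\eta_3>0$. Define
\[
\kappa=C_{53}/\eta_3>0,\qquad T_i=C_i-C_5+\kappa\eta\quad(i=1,2,3).
\]
By construction, $T_{33}=0$ and $T_{ij}-T_{kj}=C_{ij}-C_{kj}$. For an equilibrium $u$, put $\delta_i=v(u)-C_iu$. This number vanishes for $i$ in the support of $u$. It is positive for all other $i$, by genericity and \eqref{cramer}. Since $T_iu=-\delta_i-\kappa\delta_4+(1+\kappa)\delta_5$, we obtain
\begin{gather*}
T_2p>0,\qquad T_3q<0,\qquad T_1x=0,\quad T_2x<0,\quad T_3x<0,\\
T_1y<0,\quad T_3y=0,\qquad T_1z=T_3z=0 .
\end{gather*}
We use these relations to determine signs of entries of $T$, one row at a time.

\smallskip
\noindent\textit{Row 3.} We have $T_{33}=0$ and $T_{34}=C_{34}-(1+\kappa)C_{54}<0$. Hence $T_3y=0$ gives $T_{35}>0$, and then $T_3q<0$ gives $T_{32}<0$.

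\smallskip
\noindent\textit{Row 2.} Since $2\to3$, we have $T_{22}=T_{32}-C_{32}<0$, so $T_2p>0$ gives $T_{24}>0$. The equation $C_2q=C_3q$ reads
\[
(C_{25}-C_{35})\,q_5=C_{32}q_2-C_{23}q_3>0,
\]
so $T_{25}>T_{35}>0$. Now $T_2x<0$ gives $T_{21}<0$.

\smallskip
\noindent\textit{Row 1.} We have $T_{11}=T_{21}-C_{21}<0$ and $T_{13}=T_{33}+C_{13}>0$. Hence $T_1x=0>T_1y$ gives
\begin{equation}\label{row1}
T_{14}\frac{x_4}{x_5}+T_{15}>0>T_{14}\frac{y_4}{y_5}+T_{15}.
\end{equation}
To compare the two ratios, let $D=C_1-C_3$. Then $Dx>0>Dy$, while $D_1=-C_{31}<0$ and $D_3=C_{13}>0$. Therefore
\[
D_4\frac{x_4}{x_5}+D_5>0>D_4\frac{y_4}{y_5}+D_5 .
\]
As $D_4=C_{14}-C_{34}>0$, it follows that $x_4/x_5>y_4/y_5$. So \eqref{row1} gives $T_{14}>0>T_{15}$.

\smallskip
Finally, consider $w=z-(z_1/x_1)\,x-(z_3/y_3)\,y$. This vector vanishes outside the coordinates $4$ and $5$, and it satisfies
\[
\eta w=0,\qquad T_1w>0,\qquad T_3w>0 .
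\]
In particular $w\neq0$. Since $\eta_4,\eta_5<0$, the entries $w_4$ and $w_5$ have opposite signs. But $(T_{14},T_{15})$ has signs $(+,-)$ and $(T_{34},T_{35})$ has signs $(-,+)$. Thus $T_1w$ and $T_3w$ have opposite signs, a contradiction.
\end{proof}

The proof carries a single real number $\kappa$ through three different rows, and this step has no counterpart for oriented matroids. To show this, we realize all five supports in a network that lacks only the edge $2\to3$, and we arrange that this edge can be inserted by flipping one sign.

\begin{theorem}\label{fail}
Every directed graph $G$ that contains $G_5$ as an induced subgraph has a spurious predicted regime. Consequently, $\hB(G)=\B(G)$ holds for all graphs on $n$ nodes if and only if $n\le4$.
\end{theorem}
\begin{proof}
Label the nodes so that $G$ induces $G_5$ on $[5]$. For small $\eps\ge0$, consider
\[
C(\eps)=\begin{bmatrix}
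0&-1&-2\eps&-\eps^2&\eps\\
\eps&4\eps&-3&-3\eps&1\\
1&-5\eps&-3\eps&-3&4\eps\\
2&2&2&-2&-2\\
1&1&1&-1&-1
\end{bmatrix}.
\]
Comparing each column with its diagonal entry shows that, for small $\eps>0$, the graph of $C(\eps)$ is $G_5$ with the edge $2\to3$ removed. Define
\begin{align*}
x^{24}&=(0,\ 2-3\eps,\ 0,\ 2-4\eps,\ 0),\\
x^{235}&=(0,\ 2+10\eps,\ 1+10\eps+16\eps^2,\ 0,\ 3+21\eps+12\eps^2),\\
x^{145}&=(1+\eps,\ 0,\ 0,\ 1,\ \eps),\\
x^{345}&=(0,\ 0,\ 3+4\eps,\ \eps,\ 3+3\eps),\\
x^{1345}&=(3+5\eps+\eps^2,\ 0,\ 2-\eps-4\eps^2,\ 1+5\eps,\ 4-\eps-3\eps^2).
\end{align*}
Multiplying out gives
\[
\begin{array}{c|ccccc}
\sigma & C_1x^\sigma & C_2x^\sigma & C_3x^\sigma & C_4x^\sigma & C_5x^\sigma\\ \hline
24 & -2+O(\eps) & 2\eps & -6+O(\eps) & 2\eps & \eps\\
235 & -2+O(\eps) & -\eps+4\eps^2 & -\eps+4\eps^2 & -2\eps+8\eps^2 & -\eps+4\eps^2\\
145 & 0 & -\eps+\eps^2 & -2+O(\eps) & 0 & 0\\
345 & -3\eps+O(\eps^2) & -6+O(\eps) & 0 & 0 & 0\\
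1345 & 0 & -2+O(\eps) & 0 & 0 & 0
\end{array}
\]
So for small $\eps>0$, each $x^\sigma$ is an equilibrium with support $\sigma$, and the maximum of $C_ix^\sigma$ is attained only for $i\in\sigma$.

We also need the vectors $a^\sigma$ to be independent. Equivalently, the $|\sigma|-1$ equations saying that $C_ix$ is constant for $i\in\sigma$, in the unknowns $(x_j)_{j\in\sigma}$, must be independent. When $4,5\in\sigma$ the constant is zero, because $C_4=2C_5$. If moreover $1\in\sigma$, we divide the equation $C_1x=0$ by $\eps$. As $\eps\to0$, the five systems then tend to systems equivalent to
\[
\begin{array}{rl}
24:& x_2=x_4,\\
235:& x_2+x_3=x_5,\quad x_5=3x_3,\\
145:& x_1=x_4+x_5,\quad x_5=0,\\
345:& x_3=x_4+x_5,\quad x_4=0,\\
1345:& x_1+x_3=x_4+x_5,\quad x_1=3x_4,\quad x_5=2x_3 .
\end{array}
\]
These have full rank, and hence so do the original systems for small $\eps>0$.

If $n>5$, extend $C(\eps)$ to an $n\times n$ matrix by entries that do not depend on $\eps$. For $j\le5<i$, put $C_{ij}=C_{jj}(0)+\frac14$ if $j\to i$, and $C_{ij}=C_{jj}(0)-\frac14$ otherwise. Fill each column $j>5$ with distinct numbers satisfying the graph inequalities of $G$. At $\eps=0$, each of the five vectors $x=x^\sigma$ has $x_1+x_2+x_3=x_4+x_5>0$. So for $i>5$,
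\[
C_ix\le \tfrac12(x_4+x_5)-2x_4-x_5<0=v(x).
\]
Thus the new neurons stay strictly below the maximum for small $\eps$. By \eqref{cramer}, for small $\eps>0$ each of the five supports passes the fixed point test, and all of the determinants involved are nonzero.

The matrix $C^0=C(0)$ lies in the closure of $\Omega(G)$. We claim that $\lambda=\lambda(\{2,3\},\{2\})$, the set that records the edge $2\to3$, is an isolated zero of $C^0$. Column $2$ of $C^0$ vanishes exactly in rows $2$ and $3$. The difference $C^0_3-C^0_2=(1,0,3,-3,-1,\dots)$ vanishes exactly in column $2$. These are the two conditions of Lemma~\ref{criterion}.

Let $U$ be the ball of Lemma~\ref{free}, and fix a small $\eps>0$ with $C(\eps)\in U$. Choose a generic $C\in U$ so close to $C(\eps)$ that it has the same graph and retains the five supports. Let $\chi$ be $\chi_C$ with the sign of $\lambda$ reversed. This restores the edge $2\to3$, so $\chi$ has the constrained signs of $G$, and $\chi\in\hM(G)$ by Lemma~\ref{free}. The set $\lambda$ enters the fixed point test only for the supports $\{2\}$ and $\{2,3\}$. Hence $\FP(\chi)$ contains all of \eqref{five}, and it is spurious by Lemma~\ref{rule}. The last statement of the theorem now follows from Theorem~\ref{small}.
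\end{proof}

\section{Bifurcation graphs in high dimensions}
In this section we compare the number of true regimes with the number of predicted ones. The upper bound is a standard count of sign patterns, as in \cite{FGKS}.

\begin{lemma}\label{warren}
Generic competitive networks on $n$ neurons have at most $2^{n^2(n+3)}$ distinct collections $\FP(W,b)$, counted over all graphs.
\end{lemma}
\begin{proof}
By Warren's theorem \cite{Warren}, $N\ge\ell$ real polynomials of degree at most $d$ in $\ell$ variables have at most $(4edN/\ell)^\ell$ sign patterns without zeros. The supports are determined by the signs of the $N=n2^{n-1}$ polynomials $\det\lambda(\sigma\cup j,\sigma)$, which have degree at most $n$ in the $\ell=n^2$ entries of $C$. This gives the bound $(e2^{n+1})^{n^2}\le2^{n^2(n+3)}$.
\end{proof}

One might hope to remove the spurious regimes by supplying the procedure with all true facts about small motifs, such as Lemma~\ref{rule}. Our lower bounds will allow for this.

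\begin{definition}
A predicted regime is \textit{$k$-consistent} if it equals $\FP(\chi)$, where $\chi$ is reached from some $\chi_C\in\M(G)$ by a path in $\hM(G)$ that flips only sets containing more than $k$ of the vectors $h_i$.
\end{definition}

The chirotope of the subnetwork on $\tau\subset[n]$ is read off from the sets that contain $e_j$ but not $h_j$ for every $j\notin\tau$. Along such a path, every subnetwork on at most $k$ neurons therefore keeps the chirotope that it has in the actual network $C$. So a test that accepts all generic networks, and inspects only the chirotopes of these subnetworks, cannot eliminate a $k$-consistent regime.

The construction places one neuron exactly at threshold at a large number of fixed points. The procedure then treats the survival of each of these fixed points as an independent choice.

\begin{lemma}\label{shatter}
Let $C^0$ be a negative matrix in the closure of $\Omega(G)$, let $r$ be a neuron, and let $k\ge2$. Let $\Sigma$ be a family of subsets of $[n]\setminus r$, each of size at least $k$. Suppose that for every $\sigma\in\Sigma$:
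\begin{enumerate}[(a)]
\item $C^0$ has an equilibrium $x$ with support $\sigma$, and $C^0_ix=v(x)$ exactly when $i\in\sigma\cup r$;
\item condition (ii) of Lemma~\ref{criterion} holds for $C^0$ with $I=\sigma\cup r$ and $J=\sigma$.
\end{enumerate}
Then every subfamily of $\Sigma$ has the form $F\cap\Sigma$ for a $k$-consistent predicted regime $F$ of $G$. In particular, there are at least $2^{|\Sigma|}$ such regimes.
\end{lemma}
\begin{proof}
The sets $\lambda_\sigma=\lambda(\sigma\cup r,\sigma)$ are distinct isolated zeros of $C^0$, by Lemma~\ref{criterion}. Each contains more than $k\geq2$ of the $h_i$, so none is constrained. Take a generic $C\in U\cap\Omega(G)$, with $U$ as in Lemma~\ref{free}. By that lemma, flipping the sets $\lambda_\sigma$ one at a time leads from $\chi_C$, within $\hM(G)$, to a chirotope $\chi$ with any desired signs on them.

The fixed point test for $\sigma$ involves $\lambda_\sigma$ and $n-1$ other sets, each of which differs from $\lambda_\sigma$ in one element. These other sets have nonzero determinant at $C^0$, and $\chi$ gives them the signs they have there. By (a) and \eqref{cramer}, the corresponding $n-1$ signs in the test agree. Hence $\sigma\in\FP(\chi)$ for one choice of $\chi(\lambda_\sigma)$, and $\sigma\notin\FP(\chi)$ for the other.
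\end{proof}

\begin{theorem}\label{empty}
Let $G$ be the graph with $n$ nodes and no edges, and let $2\le k\le n-1$. Then $G$ has at least $2^{\binom{n-1}{k}}$ predicted regimes that are $k$-consistent. In particular:
\begin{enumerate}
\item $\hB(G)$ has $2^{\Omega(2^n/\sqrt n)}$ vertices;
\item if $n\ge36$, then some $(n-5)$-consistent predicted regime is spurious.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $C^0$ be the identity matrix with its last row replaced by $(\frac1k,\dots,\frac1k,1)$. After a shift it lies in $\Omega(G)$. Take $r=n$, and let $\Sigma$ consist of all $k$-subsets of $[n-1]$. If $x$ is the indicator vector of $\sigma\in\Sigma$, then $C^0_ix$ equals $1$ for $i\in\sigma\cup n$ and $0$ otherwise. This is condition (a).

The equations in (b) have the solution $y_n=1$, $y_i=-1/k$ for $i\in\sigma$, which is unique up to scale. For $j\notin\sigma$, the sum $\sum_iy_iC^0_{ij}$ equals $1/k$ if $j<n$, and $1$ if $j=n$. So Lemma~\ref{shatter} applies.

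For (1), take $k=\lfloor n/2\rfloor$. For (2), take $k=n-5$. By Lemma~\ref{warren}, it suffices that $\binom{n-1}{4}>n^2(n+3)$. At $n=36$ this reads $52360>50544$. When $n$ increases by one, the left side is multiplied by $n/(n-4)$ and the right side by at most $(1+1/n)^3$, which is smaller.
\end{proof}

A similar bound holds for almost every architecture. Since $C^0$ only has to lie in the closure of $\Omega(G)$, we can set $C^0_{ij}=C^0_{jj}$ whether or not $j\to i$. This allows us to disregard all connections between suitably chosen small motifs. A \textit{$d$-star} in $G$ consists of a hub and $d$ leaves, where the hub is joined to each leaf in both directions and there are no edges between the leaves.

\begin{lemma}\label{stars}
Let $d,m\ge2$. Suppose that a graph $G$ on $n$ nodes contains $m$ disjoint $d$-stars, together with a further node $r$ that receives an edge from every hub. Then $G$ has at least $2^N$ predicted regimes that are $\lceil md/2\rceil$-consistent, where
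\[
N=\frac{(2^d-1)^m}{14\,n\,d!}.
\]
\end{lemma}
\begin{proof}
We construct a matrix $C^0$ with zero diagonal. Within each star, put $1$ in both entries joining the hub to a leaf, and $-1$ in the entries joining distinct leaves. All other entries outside row $r$ and column $r$ are zero. Define weights $w_j=3d$ for the hubs and $w_r=0$. For every other node, put $w_j=1$ if $j\to r$ and $w_j=-1$ otherwise. Row $r$ of $C^0$ will be $w/\theta$, for a number $\theta>0$ chosen below. Column $r$ will be chosen last, with the signs prescribed by $G$. After a shift, $C^0$ then lies in the closure of $\Omega(G)$.

\smallskip
\noindent\textit{Condition (a).} Select a nonempty set of leaves in each star, and let $\sigma$ consist of these leaves and all of the hubs. In a star with $a$ selected leaves, put $x_i=1/a$ on these leaves and $x_c=2-1/a$ on the hub $c$. Put $x_j=0$ for $j\notin\sigma$. Then $C^0_ix=1$ for all $i\in\sigma$. An unselected leaf has $C^0_ix=1-1/a$, and a node $i\ne r$ outside the stars has $C^0_ix=0$.

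Write $\bar w$ for the mean weight of the selected leaves in a star. That star contributes $\bar w+3d(2-1/a)$ to $w\cdot x$. Hence $w\cdot x$ is an integer multiple of $1/d!$ lying in $(0,7n]$.

There are $(2^d-1)^m$ selections. At least half of them use at least $md/2$ leaves, because the size of a uniformly random nonempty subset stochastically dominates that of a uniformly random subset. Among these, at least $N$ give the same value of $w\cdot x$. Let $\theta$ be this value and let $\Sigma$ be the corresponding family of sets $\sigma$. For $\sigma\in\Sigma$ we have $C^0_rx=1$, so (a) holds.

\smallskip
\noindent\textit{Condition (b).} Fix $\sigma\in\Sigma$, and let $K$ be the principal submatrix of $C^0$ on $\sigma$. It is symmetric and block diagonal, and $Kx_\sigma=\mathbf 1$. Within one star, with $i$ ranging over the selected leaves, the system $Ku=w_\sigma$ is equivalent to $\sum_iu_i=3d$ and $u_c-3d+u_i=w_i$. It has the unique solution
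\[
u_i=w_i-\bar w+\frac{3d}{a},\qquad u_c=\bar w+3d\Big(1-\frac1a\Big).
\]
In particular, $K$ is invertible. We have $u_i\ge1$. Also $u_c=\pm1$ if $a=1$, and $u_c>0$ if $a\ge2$.

Up to scale, the only solution of the equations $\sum_{i\in\sigma\cup r}y_iC^0_{ij}=0$, $j\in\sigma$, is therefore $y_r=\theta$, $y_\sigma=-u$. All of its entries are nonzero. They sum to zero, since $\mathbf 1\cdot u=x_\sigma\cdot Ku=w\cdot x=\theta$.

It remains to consider the sums $\sum_iy_iC^0_{ij}$ for $j\notin\sigma$. For an unselected leaf the sum is $w_j-u_c+3d=w_j-\bar w+3d/a\ge1$. For a node $j\ne r$ outside the stars it is $w_j\neq0$. For $j=r$ it is a nonzero linear form in the off-diagonal entries of column $r$, which have not yet been used. We choose these entries, with the signs prescribed by $G$, so that none of the finitely many forms arising from $\Sigma$ vanishes. Then (b) holds, and Lemma~\ref{shatter} completes the proof.
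\end{proof}

\begin{theorem}\label{random}
There is a constant $\gamma$ with the following property. Let $G$ be a uniformly random directed graph on $[n]$. With probability tending to one as $n\to\infty$, $G$ has at least
\[
2^{\,2^{\,n-\gamma n/\log n}}
\]
predicted regimes that are $\lfloor n/3\rfloor$-consistent. All but at most $2^{n^2(n+3)}$ of them are spurious.
\end{theorem}
\begin{proof}
Put $d=\lfloor\frac14\log_2n\rfloor$ and $m=\lfloor(n-1-n/d)/(d+1)\rfloor$. Fix a node $r$ and reveal its incoming edges. Since $m=o(n)$, with probability tending to one we can choose $m$ of its in-neighbors as hubs. The nodes other than $r$ and the hubs form a pool.

For each hub in turn, scan the pool. Accept a node if it is joined to the hub in both directions and has no edges to or from the leaves already accepted for this hub. Stop when $d$ leaves have been accepted, and remove them from the pool. Every pair examined contains the current hub or one of its leaves, so no pair is examined twice. Given the past, each scanned node is therefore accepted with probability at least $4^{-d}\ge n^{-1/2}$.

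The pool always contains at least $n/d$ nodes. Divide it into $d$ consecutive batches of size at least $\lfloor n/d^2\rfloor$. A scan can fail only if some batch is scanned completely with no acceptance. Hence the probability that any of the $m$ scans fails is at most
\[
md\,\big(1-n^{-1/2}\big)^{\lfloor n/d^2\rfloor}=o(1).
\]

When all scans succeed, Lemma~\ref{stars} applies. We have $m=O(n/\log n)$ and $md=n-O(n/\log n)$. Thus $md/2\ge n/3$ for large $n$, and
\[
\log_2N\ge m(d-1)-\log_2(14\,n\,d!)=n-O(n/\log n).
\]
The last statement is Lemma~\ref{warren}.
\end{proof}

\begin{remark}
Most of the regimes constructed above are far from every true regime. Choose the subfamily in Lemma~\ref{shatter} uniformly at random. By Hoeffding's inequality, it disagrees with a given true regime on fewer than $|\Sigma|/3$ members of $\Sigma$ with probability at most $e^{-|\Sigma|/18}$. Now take a union bound using Lemma~\ref{warren}. For the graph with no edges and large $n$, some predicted regime differs from the regime of every generic competitive network, whatever its graph, in $\Omega(2^n/\sqrt n)$ supports.
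\end{remark}

\begin{remark}
Since there are only $2^{2^n}$ collections of subsets of $[n]$, Theorem~\ref{random} shows that the number of predicted regimes is $2^{2^{(1-o(1))n}}$ for almost every graph. We do not know whether there are graphs with $2^{\Omega(2^n)}$ predicted regimes. We have also not determined which five-node graphs other than $G_5$ have a spurious regime.
\end{remark}

\end{document}
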